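# Dimension-Dependent Error Rates for Learning a Monotone Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learning the kernel when the candidates are *all* normalized, continuous, translation invariant kernels on $\mathbb R^n$ that are nonincreasing along rays. No parametric form or bandwidth limit is imposed. For each fixed $n\ge2$ and sample size $m$, we prove that the worst-case Rademacher complexity of the union of the unit balls is at most $C_n m^{-1/4-1/(120n^2)}$ and at least $c_n m^{-\beta_n}/\sqrt{\log m}$. Here $\beta_2=3/8$, $\beta_3=1/3$ and $\beta_n=1/4+(1+o(1))/(8n)$. The decay exponent is therefore $1/2$ on the line, lies strictly between $1/4$ and $1/2$ in every higher dimension, and tends to $1/4$ as the dimension grows. Its exact value for $n\ge2$ is left open. The upper bound gives error bounds for regularized least squares and support vector machines. The lower bound yields a limit on large margin classification that holds for every algorithm.

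**Keywords:** Learning the kernel, monotone kernel, Rademacher complexity, margin, simplicial partition, Riesz product

**Mathematics Subject Classification:** 68T05, 68Q32, 42A82

## 1 Introduction

Let $\mathbf z=\{(x_i,y_i):i\in\mathbb N_m\}$, where $\mathbb N_m=\{1,\dots,m\}$, be drawn independently from an unknown distribution $\rho$ on $\mathbb R^n\times\mathbb R$. For a loss function $\ell$, write $\mathcal E(f)=\mathbb E\,\ell(y,f(x))$ and $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i\ell(y_i,f(x_i))$. A standard way to select a kernel together with a predictor [6, 8] is to solve

$$\inf\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_k^2:\ k\in\mathcal K,\ f\in\mathcal H_k\big\},\tag{1.1}$$

where $\mathcal K$ is a prescribed class of kernels and $\mathcal H_k$ is the reproducing kernel Hilbert space of $k$. The statistical question is how large $\mathcal K$ may be, and what its size costs in examples.

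We consider a class defined only by the requirement that similarity should not increase as two points move apart. Let $\mathcal M_n$ be the set of continuous positive definite functions $k:\mathbb R^n\to\mathbb R$ such that

$$k(0)=1\quad\text{and}\quad s\mapsto k(su)\ \text{ is nonincreasing on }[0,\infty)\text{ for every }u\in\mathbb R^n.$$

We identify $k$ with the kernel $k(x-x')$ and call it *monotone*. The class contains the Gaussians with arbitrary covariance, the Matérn kernels and $e^{-\|u\|_1}$. It is closed under mixtures, products and linear changes of variables.

Micchelli, Pontil, Wu and Zhou [9] bounded the sample error of (1.1) through the Rademacher complexity of the union of the unit balls. For isotropic Gaussians of arbitrary variance they obtained the order $m^{-1/4}\sqrt{\log m}$, building on Ying and Zhou [17], and they proposed the study of larger convex classes. Later work reached the order $m^{-1/2}$, up to logarithms, for convex hulls of finitely many kernels [3] and for classes of finite pseudo-dimension [13, 16]. The bound of Ying and Campbell [16] also covers the convex hulls of such classes. General translation invariant kernels are treated in [2] under bounds on the frequencies and the data. Some restriction is needed there, because the kernels $\cos(wu)$ already fit arbitrary labels on the line. Recent results on learning a linear map inside a fixed kernel [4] likewise assume bounded data and bounded maps.

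We show that $\mathcal M_n$ behaves differently. It can be learned without any assumption on the distribution of $x$, and in each fixed dimension the rate is polynomially faster than $m^{-1/4}$. However, the rate $m^{-1/2}$ fails already in the plane, and no exponent larger than $1/4$ holds in all dimensions. In particular, for $n\ge2$ the class $\mathcal M_n$ is not contained in the closed convex hull of any uniformly bounded kernel class of finite pseudo-dimension, so [13, 16] cannot be applied to it.

Section 2 establishes two properties of monotone kernels. The main results are stated in Section 3 and proved in Sections 4 and 5. Section 6 applies them to learning algorithms, and Section 7 lists what remains open. Throughout, $C$ denotes absolute constants and $c_n,C_n$ denote positive constants depending only on $n$. Their values may change from line to line.

## 2 How fast can a monotone kernel fall?

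By Bochner's theorem, each $k\in\mathcal M_n$ has the form $k(u)=\int\cos(w\cdot u)\,d\nu(w)$ for a probability measure $\nu$. For a nonnegative quadratic form $Q$ on $\mathbb R^n$ we set

$$d\nu_Q=e^{-Q}d\nu,\qquad k_Q(u)=\int\cos(w\cdot u)\,d\nu_Q(w).$$

Let $\operatorname{Si}(\xi)=\int_0^\xi s^{-1}\sin s\,ds$. For $2\le\sigma<\tau$ define

$$\psi_\tau(\xi)=\cos\xi\;\frac{\sin(\xi/\tau)}{\xi/\tau},\qquad W_{\sigma,\tau}(\xi)=\operatorname{Si}(\xi/\sigma)-\operatorname{Si}(\xi/\tau).$$

The function $\psi_\tau(\xi)$ is the mean of $\cos(s\xi)$ over $|s-1|\le1/\tau$, so it is $2$-Lipschitz. We also have

$$|\psi_\tau(\xi)|\le\min\{1,\tau/|\xi|\},\qquad |W_{\sigma,\tau}(\xi)|\le\min\{2,|\xi|/\sigma\}.\tag{2.1}$$

A monotone function with an absolutely convergent Fourier series has a logarithmic modulus of continuity. This is due to Katznelson; see [5, Chapter II]. We need a version that allows a Gaussian cutoff and retains an oscillating factor.

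**Lemma 2.1.** *For $k\in\mathcal M_n$, $u\in\mathbb R^n$, $Q\ge0$ and $2\le\sigma<\tau$,*

$$\Big|k_Q(u)-\int\psi_\tau(w\cdot u)\,d\nu_Q\Big|\le\frac{2}{\log(\tau/\sigma)}\int\sin(w\cdot u)\,W_{\sigma,\tau}(w\cdot u)\,d\nu_Q+\frac6\sigma\le\frac4{\log(\tau/\sigma)}+\frac6\sigma .$$

*Proof.* Let $\zeta$ be a centered Gaussian vector with $\mathbb E(w\cdot\zeta)^2=2Q(w)$. The function

$$\phi(s)=\mathbb E\,k(s(u+\zeta))=\int\cos(s\,w\cdot u)\,e^{-s^2Q(w)}d\nu(w)$$

is nonincreasing on $[0,\infty)$, and $\phi(1)=k_Q(u)$. Hence $\phi(1)$ differs from the mean of $\phi$ over $|s-1|\le1/\tau$ by at most

$$\phi(1-1/\tau)-\phi(1+1/\tau)\le\frac1{\log(\tau/\sigma)}\int_{1/\tau}^{1/\sigma}\big(\phi(1-s)-\phi(1+s)\big)\frac{ds}s .$$

For $|s-1|\le1/2$ we have $|e^{-s^2Q}-e^{-Q}|\le2|s-1|$. Replacing $\phi(s)$ by $k_Q(su)$, both in the mean and in the last integral, therefore costs at most $2/\tau+4/\sigma$. The identity $\cos((1-s)\xi)-\cos((1+s)\xi)=2\sin\xi\sin(s\xi)$ now gives the first inequality, and (2.1) gives the second. ∎

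In the other direction, a monotone kernel can fall by an amount of order $1/\log(1/h)$ on an interval of relative length $h$.

**Lemma 2.2.** *For $0<h\le1/2$ there is a Lipschitz function $\varphi_h\in\mathcal M_1$ such that*

$$-\varphi_h'(s)\ge\frac1{32\,h\log(1/h)}\qquad\text{whenever }|s-1|\le h.$$

*Proof.* For $s\ge0$ put

$$g(s)=\frac{e^{-|s-1|/h}-e^{-(s+1)/h}}{2h}+3\int_1^{1/h}e^{-rs}\,dr\ \ge0,$$

and let $\varphi_h(s)=\int_{|s|}^\infty g\big/\int_0^\infty g$. We have $\int_0^\infty g\le1+3\log(1/h)\le5\log(1/h)$, and $g(s)\ge(e^{-1}-e^{-3})/(2h)$ for $|s-1|\le h$. This proves the bound on the derivative.

At $\xi>0$, the Fourier transform of $\varphi_h$ is a positive multiple of

$$\int_0^\infty g(s)\sin(\xi s)\,ds=\frac{\sin\xi}{1+h^2\xi^2}+3\arctan\frac{(1-h)\xi}{1+h\xi^2}.$$

This is nonnegative for $\xi\le\pi$. For $\xi>\pi$ we have $1/\xi+h\xi\le\frac56(1+h^2\xi^2)$, so the argument of the arctangent is at least $\frac35(1+h^2\xi^2)^{-1}$. Since $\arctan t\ge\pi t/4$ on $[0,1]$, the second term dominates the first. Thus $\varphi_h$ is positive definite. ∎

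## 3 Error bound

Let $\mathcal B_n=\bigcup_{k\in\mathcal M_n}\{f\in\mathcal H_k:\|f\|_k\le1\}$, and let $\varepsilon=(\varepsilon_i)$ be a vector of independent uniform signs.

**Definition 3.1.** The worst-case Rademacher complexity of $\mathcal B_n$ is

$$R_n(m)=\sup_{x_1,\dots,x_m\in\mathbb R^n}\mathbb E\sup_{f\in\mathcal B_n}\Big|\frac1m\sum_{i\in\mathbb N_m}\varepsilon_if(x_i)\Big|.$$

Points $x_1,\dots,x_m$ are *shattered with margin $\gamma$* if for every $y\in\{-1,1\}^m$ some $f\in\mathcal B_n$ satisfies $y_if(x_i)\ge\gamma$ for all $i$.

Put $q_2=1/2$ and $q_n=\max\{1,\ n-1-2\lceil\log_2n\rceil\}$ for $n\ge3$, and define

$$\alpha_n=\frac14+\frac1{120n^2},\qquad\beta_n=\frac14+\frac1{8q_n+4}.$$

**Theorem 3.2.** *For $n\ge2$ and $m\ge1$ we have $R_n(m)\le C_n\,m^{-\alpha_n}$.*

**Theorem 3.3.** *For $n\ge2$ and $m\ge2$, some $m$ points of $\mathbb R^n$ are shattered with margin $c_n\,m^{-\beta_n}(\log m)^{-1/2}$. In particular, $R_n(m)\ge c_n\,m^{-\beta_n}(\log m)^{-1/2}$.*

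We shall use the following known facts.

**Lemma 3.4.**

(i) *(Simplicial partitions [7].) Say that a hyperplane crosses a set if it meets its convex hull without containing the set. For $n\ge2$ and $0<\theta<1$, every finite $S\subset\mathbb R^n$ has a partition into cells, each of at least $c_n\theta^n|S|$ points, such that the cells crossed by any one hyperplane contain at most $\theta|S|$ points in total.*

(ii) *(Hanson–Wright inequality [10] and a union bound.) If $A$ ranges over at most $e^H$ real $m\times m$ matrices, where $H\ge1$, then*

$$\mathbb E\max_A\varepsilon^{\top}A\varepsilon\le\max_A\operatorname{tr}A+C\sqrt H\max_A\|A\|_{\rm HS}+CH\max_A\|A\|_{\rm op}.$$

(iii) *(Warren [15].) Any $N$ polynomials of degree at most two on $\mathbb R^n$ realize at most $(CN)^n$ sign patterns.*

(iv) *(Salem–Zygmund [11].) There is $C_0\ge1$ such that, for $N\ge2$, more than half of the vectors $y\in\{-1,1\}^N$ satisfy $\sup_\theta|\sum_jy_je^{\mathrm ij\theta}|\le C_0\sqrt{N\log N}$.*

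Part (i) is the partition theorem with classes of between $s$ and $2s$ points and crossing number $C_n(|S|/s)^{1-1/n}$. One takes $s$ of order $\theta^n|S|$, and uses singletons if this makes $s<2$.

**Corollary 3.5.** *As $m\to\infty$, the quantity $-\log R_n(m)/\log m$ tends to $1/2$ if $n=1$. If $n\ge2$, all its limit points lie in $[\alpha_n,\beta_n]\subset(1/4,3/8]$. These intervals shrink to $1/4$ as $n\to\infty$.*

*Proof.* Only the case $n=1$ needs an argument. As in [9, 16], the reproducing property and Jensen's inequality give, for every $n$,

$$R_n(m)^2\le\sup_{x_1,\dots,x_m}\mathbb E\sup_{k\in\mathcal M_n}\frac1{m^2}\sum_{i,j\in\mathbb N_m}\varepsilon_i\varepsilon_jk(x_i-x_j).\tag{3.1}$$

On the line, $k=-1+\int_{-1}^1\mathbf 1_{\{k>s\}}\,ds$, and the sets $\{k>s\}$ are symmetric intervals. They produce at most $m^2+1$ zero-one matrices on given points. The constant $-1$ contributes a nonpositive term to (3.1). Lemma 3.4(ii) thus gives $R_1(m)^2\le C\log m/m$. The constant kernel gives $R_1(m)\ge(2m)^{-1/2}$. ∎

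## 4 Estimating the sample error

This section proves Theorem 3.2. By Lemma 2.1, discarding the frequencies with $|w\cdot u|\gg e^L$ changes a kernel value by $O(1/L)$. The remaining frequencies have entropy of order $L$. Balancing $1/L$ against $L/m$ would give the exponent $1/4$.

To do better, we use cancellation in the factor $\sin(w\cdot u)$. We show that it occurs unless many data points lie in a thin slab. We then pass to the slabs and repeat the argument, and we prove that this can happen at most $n$ times.

Since $R_n(m)\le1$, we may assume that $m$ is large in terms of $n$. The expectation in (3.1) is lower semicontinuous in the points, so we may also assume that they are distinct. Put $u_{ij}=x_i-x_j$ and

$$B=\lfloor m^{1/(30n^2)}\rfloor,\qquad L=\sqrt{m/B},\qquad T_b=e^{bL}.$$

For large $m$ we have $B>10n$, $L\ge B^4$ and $e^L\ge m>2n$. For $S\subseteq\mathbb N_m$ and a quadratic form $Q\ge0$, let

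$$\mathcal D(S,Q)=\frac1{|S|^2}\sum_{i,j\in S}\varepsilon_i\varepsilon_jk_Q(u_{ij}).$$

By (3.1), we must bound $\mathbb E\sup_k\mathcal D(\mathbb N_m,0)$.

We construct a tree whose nodes are pairs $(S,Q)$, with root $(\mathbb N_m,0)$. **The tree depends on the points, but not on $k$ or $\varepsilon$.** At a node $(S,Q)$, partition $S$ into cells by Lemma 3.4(i) with $\theta=B^{-5}$. For each ordered pair of cells $(I,I')$, including those with $I=I'$, proceed as follows.

1. Define the seminorm $\|w\|=\big(\frac1{|I||I'|}\sum_{i\in I,\,j\in I'}(w\cdot u_{ij})^2\big)^{1/2}$ and the forms $Q_b=Q+T_{b+9}^{-2}\|\cdot\|^2$.

2. Call a subset $V$ of $I$ or of $I'$ *$b$-thin* if some vector $w$, called a witness, satisfies
$$\|w\|\ge T_b,\qquad Q(w)\le1,\qquad|w\cdot u_{ij}|\le1\quad(i,j\in V).$$
A $b$-thin set is also $b'$-thin for every $b'<b$.

3. For $b=B,B-1,\dots,10n+1$ in turn, remove from what is left of $I$ a $b$-thin set of at least $B^{-4}|I|$ points, and repeat until no such set remains. The removed sets are the *pieces of level $b$*. The final remainder, if nonempty, is one piece of level $10n$. Let $I_b$ be the union of the pieces of level $b$. Treat $I'$ in the same way.

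4. For pieces $V\subseteq I$ and $V'\subseteq I'$, the level $b$ of the rectangle $V\times V'$ is the smaller of their two levels. If $b>10n$, attach two children $(V,Q_b)$ and $(V',Q_b)$, each with weight $p=|V||V'|/(2|S|^2)$.

The rectangles, taken over all pairs of cells, partition $S\times S$. Summing along a row and along a column gives

$$\sum_{\text{children }(V,\cdot)\text{ with }i\in V}\frac p{|V|}\le\frac1{|S|}\qquad(i\in S).\tag{4.1}$$

Step 3 ensures that, for $b<B$,

$$\text{every }(b+1)\text{-thin subset of }I_b\text{ has fewer than }B^{-4}|I|\text{ points.}\tag{4.2}$$

The first lemma bounds the depth of the tree.

**Lemma 4.1.** *Every node has depth at most $n$. Consequently, every node has $|S|\ge m/U$, where $U=C_nB^{5n^2+4n}$.*

*Proof.* Suppose that a path from the root has sets $S_0\supseteq\dots\supseteq S_{n+1}$. For $0\le t\le n$, let $\|\cdot\|_t$ and $b_t>10n$ be the seminorm and level used in passing from $S_t$ to $S_{t+1}$. Let $w_t$ witness that $S_{t+1}$ is $b_t$-thin, scaled down so that $\|w_t\|_t=T_{b_t}$.

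If $s<t$, then $\|w_s\|_t\le1$, because $S_t\subseteq S_{s+1}$. If $s>t$, then $\|w_s\|_t\le T_{b_t+9}$, because the form at depth $s$ dominates $T_{b_t+9}^{-2}\|\cdot\|_t^2$ and is at most one at $w_s$.

There is a nontrivial relation $\sum_{s=0}^na_sw_s=0$. Choose $t$ maximizing $|a_t|T_{10}^{\,t}$. The triangle inequality gives

$$T_{b_t}\le\sum_{s\ne t}\frac{|a_s|}{|a_t|}\|w_s\|_t\le nT_{10n}+n\frac{T_{b_t+9}}{T_{10}}\le2n\,T_{b_t-1},$$

which contradicts $e^L>2n$. The bound on $|S|$ follows because each child keeps a fraction at least $c_nB^{-5n-4}$ of the points of its parent. ∎

For the next three lemmas we fix a node $(S,Q)$. Define $S\times S$ matrices $F(w)$ and $G(w)$ as follows. If $(i,j)$ lies in a rectangle of level $b$, then

$$F_{ij}(w)=\psi_{T_{b+7}}(w\cdot u_{ij})\big(e^{-Q(w)}-e^{-Q_b(w)}\big),\qquad G_{ij}(w)=\mathbf 1_{\{b=10n\}}\cos(w\cdot u_{ij})\,e^{-Q_b(w)}.$$

Let $\Gamma$ be the set of numbers $lT_a/B$ with integers $|l|\le B^2$ and $1\le a\le B+8$, so that $|\Gamma|\le CB^3$. Call a pair of cells $(I,I')$ *regular for $w$* if the convex hull of $\{w\cdot u_{ij}:i\in I,\,j\in I'\}$ is a single point or is disjoint from $\Gamma$. For a regular pair and $1\le a\le B+8$, two properties hold.

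- **(R1)** The number $\|w\|$ and the numbers $|w\cdot u_{ij}|$, $(i,j)\in I\times I'$, are either all at most $T_a$ or all at least $T_a$.
- **(R2)** The quantity $\operatorname{Si}(w\cdot u_{ij}/T_a)$ varies by at most $4/B$ on $I\times I'$.

The first holds because $\pm T_a\in\Gamma$. The second holds because $\operatorname{Si}$ is odd and $1$-Lipschitz, and $|\operatorname{Si}(\xi)-\pi/2|\le2/\xi$ for $\xi>0$.

**Lemma 4.2.** *For every $w$, the irregular pairs of cells contain at most $C|S|^2/B^2$ pairs $(i,j)$. Moreover, $\|F(w)\|_{\rm op}\le C|S|/B$.*

*Proof.* Let $A_I$ be the convex hull of $\{w\cdot x_i:i\in I\}$. If $(I,I')$ is irregular, then for some $\tau\in\Gamma$ the intervals $A_I$ and $A_{I'}+\tau$ meet and are not both points. One of them is then nondegenerate and contains the left endpoint of the other. By Lemma 3.4(i), the cells whose intervals are nondegenerate and contain a given number hold at most $B^{-5}|S|$ points. The irregular pairs therefore contain at most $2|\Gamma|B^{-5}|S|^2$ pairs $(i,j)$.

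On a regular pair, apply (R1) with $a=b+8$. Either $|\psi_{T_{b+7}}(w\cdot u_{ij})|\le e^{-L}$, or $e^{-Q}-e^{-Q_b}\le\|w\|^2/T_{b+9}^2\le e^{-2L}$. In both cases $|F_{ij}(w)|\le e^{-L}$. All other entries are bounded by one, so $\|F(w)\|_{\rm HS}\le C|S|/B$. ∎

The next lemma converts the absence of large thin sets into cancellation.

**Lemma 4.3.** *Fix a pair of cells $(I,I')$ and a level $b<B$, and let $\Sigma_b(w)=\sum_{i\in I_b}e^{\mathrm iw\cdot x_i}$. Then*

$$\int_{\|w\|\ge T_{b+5}}|\Sigma_b(w)|\,d\nu_Q(w)\le\frac{C|I|}{B^2}.$$

*The same holds with $I'$ in place of $I$.*

*Proof.* Let $\tilde Q=Q+T_{b+5}^{-2}\|\cdot\|^2$. Since $1-e^{-1}\ge1/2$,

$$\int_{\|w\|\ge T_{b+5}}|\Sigma_b|^2d\nu_Q\le2\int|\Sigma_b|^2\big(e^{-Q}-e^{-\tilde Q}\big)d\nu=2\sum_{i,j\in I_b}\big(k_Q-k_{\tilde Q}\big)(u_{ij}).$$

Apply Lemma 2.1 to $Q$ and to $\tilde Q$, with $\sigma=e^{L/2}$ and $\tau=T_1$. The right side is then at most

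$$2\int\sum_{i,j\in I_b}\psi_{T_1}(w\cdot u_{ij})\big(e^{-Q(w)}-e^{-\tilde Q(w)}\big)d\nu(w)+\frac{C|I|^2}L .$$

Each summand has absolute value at most one. It has absolute value at most $e^{-L}$ unless

$$\|w\|\ge T_{b+4},\qquad Q(w)\le L\qquad\text{and}\qquad|w\cdot u_{ij}|\le T_2 .$$

If $w$ satisfies the first two conditions, then for each $i$ the set $\{j\in I_b:|w\cdot u_{ij}|\le T_2\}$ is $(b+1)$-thin, with witness $w/T_3$. By (4.2) it has fewer than $B^{-4}|I|$ points. As $L\ge B^4$, the integral of $|\Sigma_b|^2$ over $\{\|w\|\ge T_{b+5}\}$ is at most $C|I|^2/B^4$. The Cauchy–Schwarz inequality completes the proof. ∎

The last lemma compares a node with its children.

**Lemma 4.4.** *For every $k\in\mathcal M_n$ and every $\varepsilon$,*

$$\mathcal D(S,Q)\le\frac1{|S|^2}\int\sum_{i,j\in S}\varepsilon_i\varepsilon_j\big(F_{ij}+G_{ij}\big)d\nu+\sum_{\text{children}}p\,\mathcal D(V,Q_b)+\frac C{BL}.$$

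*Proof.* For $(i,j)$ in a rectangle of level $b$, define $E_{ij}$ by

$$k_Q(u_{ij})=k_{Q_b}(u_{ij})+\int F_{ij}\,d\nu+E_{ij}.$$

If $b=10n$, the first term on the right is $\int G_{ij}\,d\nu$. On a rectangle $V\times V'$ of higher level, positive definiteness of $k_{Q_b}$ gives

$$\sum_{i\in V,\,j\in V'}\varepsilon_i\varepsilon_jk_{Q_b}(u_{ij})\le\frac{|V||V'|}2\big(\mathcal D(V,Q_b)+\mathcal D(V',Q_b)\big).$$

It remains to prove that $\sum_{i,j}|E_{ij}|\le C|S|^2/(BL)$.

We apply Lemma 2.1 to $Q$ and to $Q_b$, with $\tau=T_{b+7}$. If $b=B$, the choice $\sigma=T_1$ gives $|E_{ij}|\le C/(BL)$. If $b<B$, we take $\sigma=T_{b+6}$, write $W_b=W_{\sigma,\tau}$, and obtain

$$|E_{ij}|\le\frac2L\int\sin(w\cdot u_{ij})\,W_b(w\cdot u_{ij})\,d(\nu_Q+\nu_{Q_b})+12e^{-L}.\tag{4.3}$$

There is no absolute value inside this integral, so we can sum over $(i,j)$ before estimating.

The pairs of level $b$ in $I\times I'$ form the two product sets $I_b\times\bigcup_{b'\ge b}I'_{b'}$ and $\bigcup_{b'>b}I_{b'}\times I'_b$. Let $\Omega$ be the first; the second is handled symmetrically. We claim that

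$$\Big|\sum_{(i,j)\in\Omega}\sin(w\cdot u_{ij})W_b(w\cdot u_{ij})\Big|\le2|\Omega|\,\mathbf 1_{\{(I,I')\text{ irregular}\}}+\frac{8|\Omega|}B+2|I'|\,|\Sigma_b(w)|\,\mathbf 1_{\{\|w\|\ge T_{b+5}\}}.\tag{4.4}$$

For an irregular pair this follows from $|W_b|\le2$. For a regular pair with $\|w\|<T_{b+5}$, (R1) and (2.1) give $|W_b(w\cdot u_{ij})|\le e^{-L}$. In the remaining case, (R2) shows that $W_b(w\cdot u_{ij})$ is within $8/B$ of a constant of modulus at most two. Since $\Omega$ is a product set, $|\sum_\Omega\sin(w\cdot u_{ij})|\le|I'|\,|\Sigma_b(w)|$, and (4.4) follows.

Now integrate (4.4), using $\nu_{Q_b}\le\nu_Q\le\nu$, and sum over the levels and the pairs of cells. The first two terms contribute at most $C|S|^2/B$ by Lemma 4.2. So does the third, by Lemma 4.3, because there are at most $B$ levels. Together with (4.3), this proves the required bound. ∎

*Proof of Theorem 3.2.* For each node, let $P$ be the product of the weights on the path from the root. By (4.1), induction on the depth and Lemma 4.1,

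$$\sum_{\text{nodes with }i\in S}\frac P{|S|}\le\frac{n+1}m\quad(i\in\mathbb N_m),\qquad\text{and hence}\qquad\sum_{\text{nodes}}P\le n+1.\tag{4.5}$$

Extend the matrices of each node by zeros to size $m\times m$. Put $\mathbf F=\sum P|S|^{-2}F$ and $\mathbf G=\sum P|S|^{-2}G$, where the sums run over all nodes. Iterating Lemma 4.4 gives

$$\sup_{k\in\mathcal M_n}\mathcal D(\mathbb N_m,0)\le\sup_w\varepsilon^\top\mathbf F(w)\varepsilon+\sup_w\varepsilon^\top\mathbf G(w)\varepsilon+\frac{C_n}{BL}.\tag{4.6}$$

A matrix $A$ supported on $S\times S$ satisfies $|v^\top Av'|\le\frac12\|A\|_{\rm op}\sum_{i\in S}(v_i^2+v_i'^2)$. Hence (4.5), Lemma 4.2 and the bound $\|G\|_{\rm op}\le|S|$ yield

$$\|\mathbf F(w)\|_{\rm op}\le\frac{C_n}{Bm},\qquad\|\mathbf G(w)\|_{\rm op}\le\frac{C_n}m .$$

By (4.5) and Lemma 4.1, the entries of both matrices are bounded by $(n+1)U/m^2$. Their traces and Hilbert–Schmidt norms are therefore at most $(n+1)U/m$.

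Next we discretize $w$. The tree has at most $m^{C_n}$ nodes. Each factor $e^{-Q(w)}$ or $e^{-Q_b(w)}$ is determined to accuracy $m^{-2}$ by comparing the quadratic form with $m^2$ thresholds. By (2.1) and the Lipschitz bound, $\psi_\tau(w\cdot u_{ij})$ is determined to accuracy $Cm^{-2}$ by comparing $w\cdot u_{ij}$ with $Cm^4\tau$ thresholds. The same count with $\tau=T_{10n+9}$ suffices for $G_{ij}$. Indeed, $|w\cdot u_{ij}|\le m\|w\|$, so $|G_{ij}(w)|\le m^{-2}$ when $|w\cdot u_{ij}|\ge m^2T_{10n+9}$.

By Lemma 3.4(iii), the two suprema in (4.6) may therefore be replaced by maxima over $e^{C_nBL}$ and $e^{C_nL}$ values of $w$, respectively, at a cost of $C_nm^{-2}$. Lemma 3.4(ii) gives

$$\mathbb E\sup_{k\in\mathcal M_n}\mathcal D(\mathbb N_m,0)\le C_n\Big(\frac{U\sqrt{BL}+L}m+\frac1{BL}\Big).$$

For $n\ge2$ we have $U^2B\le C_nB^{10n^2+8n+1}\le C_nB^{15n^2-1/2}\le C_nL$. The right side is thus at most $C_n(mB)^{-1/2}$. By (3.1), $R_n(m)\le C_n(mB)^{-1/4}\le C_nm^{-\alpha_n}$. ∎

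## 5 Shattering with monotone kernels

To prove Theorem 3.3, we place $N$ points on each of $M$ parallel lines. A Riesz product gives a kernel that fits prescribed labels, but this kernel has many small bumps away from the origin. We choose the lines so that the bumps lie on few hyperplanes, relative to their height. Adding one kernel from Lemma 2.2 for each hyperplane then restores monotonicity.

Let $t_1,\dots,t_M\in\mathbb Z^{n-1}$. For $p\ge1$, let $\mathcal A_p$ be the set of $a\in\{-1,0,1\}^M$ with exactly $p$ entries equal to $1$ and $p$ entries equal to $-1$. Write $t(a)=\sum_ia_it_i$. The *leading term* of a nonzero integer vector is the pair $(r,s)$, where $r$ is the index of its first nonzero coordinate and $s$ is the absolute value of that coordinate. Let $\mathcal L_p$ be the set of leading terms of the vectors $t(a)$ with $a\in\mathcal A_p$.

**Proposition 5.1.** *Let $N\ge M\ge2$ be integers. Suppose that $\|t_i\|_\infty\le(3M)^M$ for all $i$, that $t(a)\ne0$ for all $a\in\bigcup_{p\ge1}\mathcal A_p$, and that*

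$$\sum_{p\ge1}|\mathcal L_p|\,N^{-p}\le\frac{C_n}M.\tag{5.1}$$

*Then a set of at least $MN/2$ points of $\mathbb R^n$ is shattered with margin $c_n(N\log N)^{-1/2}$.*

*Proof.* Call a vector in $\{-1,1\}^N$ flat if it satisfies the bound in Lemma 3.4(iv). More than half of the vectors are flat. By the Sauer–Shelah lemma [12], there is $E\subseteq\mathbb N_N$ with $|E|\ge N/2$ such that every sign pattern on $E$ extends to a flat vector. Put

$$x_{ij}=\big(t_i,\ j(3N)^i\big)\in\mathbb Z^n\quad(i\in\mathbb N_M,\ j\in\mathbb N_N),\qquad\gamma=\big(2C_0\sqrt{N\log N}\big)^{-1}.$$

We shatter the points with $j\in E$. Given their labels, extend them so that $(y_{ij})_{j\in\mathbb N_N}$ is flat for every $i$.

*Fitting the labels.* By flatness, every factor of

$$\Pi(\theta,w)=\prod_{i\in\mathbb N_M}\Big(1+2\gamma\sum_{j\in\mathbb N_N}y_{ij}\cos(\theta+w\cdot x_{ij})\Big)=\sum_{l\in\mathbb Z,\ u\in\mathbb Z^n}c_l(u)\,e^{\mathrm i(l\theta+w\cdot u)}$$

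is nonnegative. A term of the expanded product has $l=\sum_ia_i$ and $u=\sum_ia_ix_{ij_i}$ for some $a\in\{-1,0,1\}^M$. The last coordinate of $u$ determines all the numbers $a_ij_i$, so different terms have different $u$. It follows that $c_0(0)=1$ and $c_1(x_{ij})=\gamma y_{ij}$. If $u\ne0$ and $c_0(u)\ne0$, then the first $n-1$ coordinates of $u$ equal $t(a)$ for some $a\in\mathcal A_p$, and $|c_0(u)|=\gamma^{2p}$. All these $u$ satisfy $\|u\|_\infty+1\le D:=(3N)^{M+2}$.

Let $h_r=\frac12D^{r-n}$ and $\Delta(x)=\prod_{r=1}^n(1-|x_r|/h_r)_+$. Then $\Delta\in\mathcal M_n$, and its integer translates are positive on disjoint open boxes. Let $\nu_\Delta$ be its spectral measure, and let $d\mu=\Pi(\theta,w)\frac{d\theta}{2\pi}d\nu_\Delta(w)$ on $[0,2\pi]\times\mathbb R^n$. We have

$$k_0(x):=\sum_uc_0(u)\Delta(x-u)=\int\cos(w\cdot x)\,d\mu,\qquad f(x):=\sum_uc_1(u)\Delta(x-u)=\int\cos(\theta+w\cdot x)\,d\mu .$$

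The measure $\mu$ is nonnegative and has mass $k_0(0)=1$. Thus $k_0$ is positive definite, with feature map $x\mapsto(\cos w\cdot x,\sin w\cdot x)$ in $L^2(\mu;\mathbb R^2)$. The function $f$ is represented by the unit vector $(\cos\theta,-\sin\theta)$, so $\|f\|_{k_0}\le1$. Moreover, $f(x_{ij})=\gamma y_{ij}$.

*Restoring monotonicity.* Write $\partial g(x)=\frac d{dv}g(vx)\big|_{v=1}$. The functions below are Lipschitz, and the statements about $\partial$ hold almost everywhere on each ray. For a leading term $(r,s)$, let $\Phi_{r,s}(x)=\varphi_{h_r/s}(x_r/s)$, which belongs to $\mathcal M_n$. Set

$$\tilde k=k_0+128\,n\log(2D^n)\sum_{p\ge1}\gamma^{2p}\sum_{(r,s)\in\mathcal L_p}\Phi_{r,s}.$$

Suppose that $x$ lies in the box of some $u\ne0$ with $|c_0(u)|=\gamma^{2p}$ and leading term $(r,s)\in\mathcal L_p$. For $r'<r$ we have $|x_{r'}|/h_{r'}\le1$. For $r'>r$ we have $|x_{r'}|/h_{r'}\le D/h_{r+1}=1/h_r$. Hence

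$$|\partial k_0(x)|\le\gamma^{2p}\sum_{r'=1}^n\frac{|x_{r'}|}{h_{r'}}\le\gamma^{2p}\,\frac{2ns}{h_r}.$$

On the same box $\big||x_r|/s-1\big|\le h_r/s$, so Lemma 2.2 gives

$$-\partial\Phi_{r,s}(x)\ge\frac s{64\,h_r\log(2D^n)}.$$

Thus $\partial\tilde k\le0$ on this box. Outside all such boxes $\partial k_0=\partial\Delta\le0$. Therefore $k=\tilde k/\tilde k(0)$ belongs to $\mathcal M_n$.

Finally, $\log(2D^n)\le C_nM\log N$ and $\gamma^{2p}\le N^{-p}/\log N$, so (5.1) gives $\tilde k(0)\le C_n$. Since $\tilde k-k_0$ is positive definite, $\|f\|_k^2\le\tilde k(0)\le C_n$. Normalizing $f$ proves the proposition. ∎

*Proof of Theorem 3.3.* We give three choices of the vectors $t_i$. Unused coordinates are set to zero.

*The plane.* Take $t_i=3^i$ and $N=M^3$. Then $t(a)\ne0$ for $a\ne0$, and $|\mathcal L_p|\le M^{2p}$. Hence (5.1) holds.

*Dimension $n\ge3$.* Take $t_i=(i,3^i)$ and $N=2M^2$. The first coordinate supplies at most $pM$ leading terms. It vanishes for at most $M^{2p-1}$ elements of $\mathcal A_p$. Hence $|\mathcal L_p|\le pM+M^{2p-1}$, and (5.1) holds.

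*Dimensions with $q:=q_n>1$.* Let $d=\lceil\log_2n\rceil$, so that $n-1=q+2d$ and $q\le2^d-1$. For an integer $Z\ge2$ put

$$J=Z^{2^d-1},\qquad M=J^q,\qquad N=2MJ.$$

For $0\le r\le d$, divide $\mathbb N_M$ into consecutive *$r$-blocks* of length $M_r=Z^{q(2^{d-r}-1)}$. These partitions are nested, with $M_0=M$ and $M_d=1$. The number of ordered pairs of $r$-blocks lying in a common $(r-1)$-block is

$$MM_{r-1}/M_r^2=MZ^q\le MJ.\tag{5.2}$$

The first $q$ coordinates of $t_i$ are the digits of $i-1$ in base $J$. For $1\le r\le d$, if $i$ lies in the $g$-th $r$-block, then coordinates $q+2r-1$ and $q+2r$ of $t_i$ are $\eta_{r,g}$ and $(3M)^g$. Here the numbers $\eta_{r,g}$ are independent and uniform on $\mathbb N_M$.

For $a\in\mathcal A_p$, let $a^{(r)}$ be the vector of its sums over the $r$-blocks. Coordinate $q+2r$ of $t(a)$ vanishes exactly when $a^{(r)}=0$. Since $a^{(d)}=a$, we have $t(a)\ne0$. We count the leading terms according to the type of coordinate.

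- The digit coordinates supply at most $qpJ$ leading terms. When $p=1$ there are no others.
- The random coordinates supply at most $dpM$ leading terms.
- If the first nonzero coordinate is $q+2r$, then $a^{(r-1)}=0$, $a^{(r)}\ne0$ and $\sum_ga^{(r)}_g\eta_{r,g}=0$. The first condition lets us match the positive and negative entries of $a$ within each $(r-1)$-block. By (5.2), this leaves at most $(MJ)^p$ possibilities for $a^{(r)}$. Each nonzero one satisfies the last condition with probability at most $1/M$, and $a^{(r)}$ determines the leading term.

It follows that

$$\mathbb E\sum_{p\ge1}\frac{|\mathcal L_p|}{N^p}\le\sum_{p\ge1}\frac{qpJ}{N^p}+\sum_{p\ge2}\frac{dpM}{N^p}+\frac dM\sum_{p\ge1}2^{-p}\le\frac{C_n}M .$$

Some choice of the numbers $\eta_{r,g}$ therefore satisfies (5.1).

In each dimension we now have a construction with $N$ of order $M^{1+1/q_n}$, in which consecutive admissible values of $M$ have ratio at most $C_n$. Given $m$, take the least admissible $M$ with $MN/2\ge m$. Then

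$$N\le C_nm^{(q_n+1)/(2q_n+1)}=C_nm^{2\beta_n},$$

and Proposition 5.1 completes the proof. ∎

## 6 Learning with monotone kernels

We return to (1.1) with $\mathcal K=\mathcal M_n$, $n\ge2$ and $0<\lambda\le1$. The infimum need not be attained. We let $(k_{\mathbf z},f_{\mathbf z})$ be any measurably chosen pair whose objective is within $\lambda$ of it.

### 6.1 Regularized least squares and support vector machines

Let $\ell$ be either the square loss with $|y|\le1$ or the hinge loss $(1-yf(x))_+$ with $y\in\{-1,1\}$. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all measurable functions, and let $\pi$ denote truncation to $[-1,1]$. Following [9], define the regularization error

$$\mathcal A^*(\lambda)=\inf\big\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|_k^2:\ k\in\mathcal M_n,\ f\in\mathcal H_k\big\}.$$

**Corollary 6.1.** *For either loss, and with no condition on the distribution of $x$,*

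$$\mathbb E\,\mathcal E(\pi f_{\mathbf z})-\mathcal E^*\le\mathcal A^*(\lambda)+\lambda+C_n\lambda^{-1/2}m^{-\alpha_n}.$$

*The left side tends to zero whenever $\lambda\to0$ and $\lambda m^{2\alpha_n}\to\infty$. If $\mathcal A^*(\lambda)=O(\lambda^s)$ for some $0<s\le1$, a suitable $\lambda$ gives the rate $m^{-2s\alpha_n/(1+2s)}$.*

*Proof.* We use the error decomposition of [9, Proposition 3.1]. Comparison with the zero function gives $\|f_{\mathbf z}\|_{k_{\mathbf z}}^2\le2/\lambda$. The truncated loss is $4$-Lipschitz, so symmetrization and contraction [1] give

$$\mathbb E\big[\mathcal E(\pi f_{\mathbf z})-\mathcal E_{\mathbf z}(\pi f_{\mathbf z})\big]\le C\lambda^{-1/2}R_n(m).$$

Truncation does not increase the loss. Hence $\mathcal E_{\mathbf z}(\pi f_{\mathbf z})\le\mathcal E_{\mathbf z}(f)+\lambda\|f\|_k^2+\lambda$ for every $k\in\mathcal M_n$ and $f\in\mathcal H_k$. Take expectations, minimize over $(k,f)$, and apply Theorem 3.2.

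The space of a Gaussian kernel is dense in $L^2$ of every Borel probability measure on $\mathbb R^n$ [14], so $\mathcal A^*(\lambda)\to0$ as $\lambda\to0$. The stated rate follows by taking $\lambda=m^{-2\alpha_n/(1+2s)}$. ∎

### 6.2 Large margin classification

Say that $\rho$ has margin $\gamma$ if $yf(x)\ge\gamma$ almost surely for some $f\in\mathcal B_n$. Let $m_n(\gamma)$ be the least sample size at which some algorithm has expected misclassification probability at most $1/8$ for every such $\rho$. For a single normalized kernel, $O(\gamma^{-2})$ examples suffice.

**Corollary 6.2.** *For $n\ge2$ and all $\gamma$ sufficiently small in terms of $n$,*

$$c_n\Big(\frac1{\gamma\sqrt{\log(1/\gamma)}}\Big)^{4-\frac2{q_n+1}}\le m_n(\gamma)\le C_n\Big(\frac1\gamma\Big)^{4-\frac4{30n^2+1}}.$$

*Proof.* The two exponents are $1/\beta_n$ and $1/\alpha_n$.

For the upper bound, use the hinge loss with $\lambda=\gamma^2/32$. The function $f/\gamma$ has zero risk, so $\mathcal E^*=0$ and $\mathcal A^*(\lambda)+\lambda\le1/16$. By Corollary 6.1, the expected hinge risk is at most $1/8$ once $m\ge C_n\gamma^{-1/\alpha_n}$. The hinge risk dominates the misclassification probability.

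For the lower bound, Theorem 3.3 supplies $m'\ge c_n(\gamma\sqrt{\log(1/\gamma)})^{-1/\beta_n}$ points shattered with margin $\gamma$. Give them the uniform distribution and independent random labels. Every labeling has margin $\gamma$. With at most $m'/2$ examples, at least half of the points are unseen. Any algorithm then has expected error at least $1/4$ on average over the labelings, and hence for one of them. ∎

Up to logarithms, every algorithm therefore needs $\gamma^{-8/3}$ examples in the plane and $\gamma^{-3}$ examples in three dimensions.

## 7 Discussion

Translation invariance and monotonicity suffice to make the kernel learnable for every input distribution. The worst-case cost depends on the dimension through the exponent of the rate, and the order $m^{-1/4}$ that appears in [9] is the limit of these rates as the dimension grows. Several questions remain.

- The excess of the exponent over $1/4$ lies between $1/(120n^2)$ and $(1+o(1))/(8n)$. We expect that $1/n$ is the correct order and that $3/8$ is the exponent in the plane, but we have proved neither. The factor $n^2$ arises because a new simplicial partition is taken at each of $n$ depths.

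- The configurations of Section 5 have exponentially large ratios of distances. It would be useful to know which conditions on the distribution of $x$ restore the rate $m^{-1/2}$.

- The kernels of Section 5 have superlevel sets that are star-shaped but need not be convex. Our lower bound does not address the subclass of kernels with convex superlevel sets.

- The results concern sample size only. We do not give an efficient method for solving (1.1) over $\mathcal M_n$.

## References

[1] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Machine Learning Research*, 3:463–482, 2002.

[2] B. Bullins, C. Zhang and Y. Zhang. Not-so-random features. In *Int. Conf. on Learning Representations*, 2018. arXiv:1710.10230.

[3] C. Cortes, M. Mohri and A. Rostamizadeh. Generalization bounds for learning kernels. In *Proc. 27th Int. Conf. on Machine Learning*, 247–254, 2010.

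[4] S. Huang, H. Labarrière, E. De Vito, T. Poggio and L. Rosasco. Learning multi-index models with hyper-kernel ridge regression. arXiv:2510.02532, 2025.

[5] J.-P. Kahane. *Séries de Fourier absolument convergentes*. Springer, 1970.

[6] G. R. G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *J. Machine Learning Research*, 5:27–72, 2004.

[7] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8:315–334, 1992.

[8] C. A. Micchelli and M. Pontil. Learning the kernel function via regularization. *J. Machine Learning Research*, 6:1099–1125, 2005.

[9] C. A. Micchelli, M. Pontil, Q. Wu and D. X. Zhou. Error bounds for learning the kernel. *Analysis and Applications*, 14:849–868, 2016.

[10] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, no. 82, 2013.

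[11] R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Math.*, 91:245–301, 1954.

[12] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

[13] N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *Proc. 19th Annual Conf. on Learning Theory*, 169–183, 2006.

[14] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[15] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

[16] Y. Ying and C. Campbell. Rademacher chaos complexities for learning the kernel problem. *Neural Computation*, 22:2858–2886, 2010.

[17] Y. Ying and D. X. Zhou. Learnability of Gaussians with flexible variances. *J. Machine Learning Research*, 8:249–276, 2007.
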